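# Balanced Labels without Smoothness: Sharp Guarantees for Active Learning under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a data filter from a large language model requires paid annotations, and when the target class is rare, most of them go to the majority class. Zhang et al. (2024) proved that labels drawn near the best threshold on a classifier's score are balanced in expectation, provided the class probabilities vary slowly along the ranking. We give the sharp form of their bound and then remove the smoothness requirement. On every pool, a batch of $B$ labels collected by their algorithm has class ratio $1-\widetilde O(B^{-1/2})$ with high probability. Whenever some threshold beats the constant majority prediction, a feedback rule improves the rate to $1/B$ at a small extra labeling cost. Finally, we determine up to universal constants the smallest difference between the class counts that an accurate learner can maintain.

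## 1 Introduction

Large language models are good judges of training data, but they are too expensive to run on a web-scale corpus. One can instead buy a few of their decisions and train a small classifier on them. Since the class of interest is often rare, the choice of snippets to annotate decides whether this classifier sees enough of both classes.

The SIEVE system of Zhang et al. (2024) ranks snippets by the current classifier's score. It annotates those in a shrinking confidence interval around the *True Risk Minimizer* (TRM) threshold. Their Theorem 4.4 bounds the expected minority-to-majority ratio in such an interval by

$$
\lambda\ \ge\ 1-\min\left\{\frac{N\bar\gamma+LN}{1.5-2L},\ \sqrt L\,\frac{N\bar\gamma+LN+1}{(1-L)\sqrt{N\underline\gamma}}\right\}.\tag{1}
$$

Here $N$ is the number of snippets, $\underline\gamma\le\bar\gamma$ are the risk gaps of the two endpoints, and $L$ is the largest change in class probability between adjacent ranks. We read (1) for $L<3/4$, where its denominators are positive. To our knowledge, it is the best existing balance guarantee for this problem under general label noise.

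The bound is vacuous once $L\ge N^{-1/3}$, so a single pair of dissimilar neighbors is enough to defeat it. It also concerns expected labels in one interval, whereas training uses the realized labels of the whole run.

In this paper we address both limitations and identify the best possible guarantee. Let $p$ be the minority fraction, let $\Delta$ be the risk improvement of the TRM threshold over the constant majority prediction, and let $\delta$ be the failure probability. Write $\ell\asymp\log(N/\delta)$ and $H=p/\Delta+\log(1/p)$.

| Result | Labels concerned | Bound on one minus the class ratio |
|---|---|---|
| Theorem 4.2 | Expected, in any interval around the TRM threshold | $2\sqrt{LN}(\sqrt{\bar\gamma}-\sqrt{\underline\gamma})+4L$ |
| Theorem 4.4 | First $B$ labels of SIEVE, on any pool | $O(\sqrt{\ell\log N/B})$ |
| Theorem 4.5 | First $B$ labels of Algorithm 1, when $\Delta>0$ | $O(H\ell/B)$ |

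Theorem 4.7 then shows that the minimax value of the largest difference between the class counts during a run has order

$$
\frac p\Delta\log\frac N\delta+\log\frac1p\,\log\frac1\delta .
$$

Our starting point is that the signed class mass of an interval equals the difference between the risks of its endpoints. A confidence interval has endpoints of nearly equal risk. It is therefore nearly balanced, however irregular the labels inside it are.

## 2 A Model of Stream-Based Annotation

**The Pool and the Stream.** Like Zhang et al., we study one iteration, during which the scoring model is fixed. Identify the $N\ge2$ unread snippets with their ranks $1,\dots,N$ in increasing order of score, breaking ties by independent random keys. Snippet $j$ has label $y_j\in\{0,1\}$, with $\eta_j=\mathbb P(y_j=0)$. Labels are independent and stay hidden until queried.

Snippets arrive in a uniformly random order, independent of the labels. This also describes an i.i.d. stream, conditionally on the past and on the collection of unread snippets.

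**Risk.** Threshold $k\in\{0,\dots,N\}$ predicts class 0 on ranks at most $k$. Its risk is

$$
R(k)=\frac1N\Big(\sum_{j\le k}(1-\eta_j)+\sum_{j>k}\eta_j\Big).
$$

Let $k^\star$ be a minimizer and $R^\star=R(k^\star)$. The *gap* of $k$ is $R(k)-R^\star$. We have $p=R(0)=N^{-1}\sum_j\eta_j$ and $\Delta=p-R^\star$.

**Balance.** For an interval of ranks $J$, put $w(J)=|J|/N$ and $d(J)=N^{-1}\sum_{j\in J}(1-2\eta_j)$. Then

$$
d((a,b])=R(b)-R(a).\tag{2}
$$

The ratio in (1) is $\lambda=(w-d)/(w+d)$. We bound the two-sided ratio

$$
\Lambda(J)=\min\{\lambda,1/\lambda\}=\frac{w(J)-|d(J)|}{w(J)+|d(J)|}.
$$

After $t$ arrivals, let $n_t$ be the number of queries. Let the *excess* $D_t$ be the number of class 1 answers minus the number of class 0 answers. For $n_t\ge1$, the realized class ratio is

$$
\Lambda_t=\frac{n_t-|D_t|}{n_t+|D_t|}\ \ge\ 1-\frac{2|D_t|}{n_t}.
$$

**Notation.** A *window* $U$ is a set of consecutive arrival times. Let $M_U(J)$ count the arrivals in $U$ with rank in $J$. Let $S_U(J)$ be the sum of $2y_j-1$ over those arrivals, whether queried or not. The subscript $\tau$ abbreviates the window $\{1,\dots,\tau\}$. For $\delta\in(0,1)$, set

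$$
\ell=\lceil\log(4N^4/\delta)\rceil,\qquad \rho(m)=2\sqrt{m\ell}+4\ell .
$$

The symbols $c,C,C_0,C_1,\dots$ denote positive universal constants.

## 3 Active Learning Algorithm

Algorithm 1 maintains a range $\{a,\dots,b\}$ of plausible thresholds by standard disagreement-based elimination (Balcan et al., 2006; Dasgupta et al., 2007). It normally queries the ranks in $(a,b]$, as SIEVE does.

When the excess reaches a tolerance $\pm W$, the algorithm starts a *correction* and drops one endpoint of the interval. By (2), the prefix $(0,b]$ favors the minority once $b$ beats threshold 0. Likewise, the suffix $(a,N]$ favors the majority once $a$ beats threshold $N$. The tolerance doubles after an expensive correction, so neither $p$ nor $\Delta$ has to be known.

**Algorithm 1: Threshold Learning with Balance Corrections**

**Input:** $N$, confidence $\delta$, overhead $\epsilon\in(0,1]$.

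**Initialize:** $a=0$, $b=N$, $D=0$, $W=40\ell$, in normal mode.

**For** $t=1,\dots,N$:

1. In normal mode, let $Q=(a,b]$. During a correction, let $Q=(0,b]$ if $D>0$ and $Q=(a,N]$ if $D<0$.
2. If the arriving snippet lies in $Q$, query its label $y$ and add $2y-1$ to $D$.
3. If the mode is normal and $|D|=W$, start a correction from the next arrival.
4. If a correction is running and $D=0$, return to normal mode. Double $W$ if that correction used more than $\epsilon W^2/(256\ell)$ queries.
5. If $t\in\{\ell,2\ell,4\ell,\dots\}$, let $\widehat k$ minimize $\widehat{\mathcal L}(k)=S_t((a,k])$ over $a\le k\le b$. Replace $a,b$ by the smallest and largest $k$ in this range satisfying
$$\widehat{\mathcal L}(k)-\widehat{\mathcal L}(\widehat k)\le\rho\Big(M_t\big((\min\{k,\widehat k\},\max\{k,\widehat k\}]\big)\Big).$$

**Return:** threshold $a$ and the labeled snippets.

The intervals are nested, so every label used in step 5 has been queried. The test is constant between consecutive observed ranks, so the algorithm only needs to compare scores.

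Corrections do not affect the intervals. Hence the number $n_t^\circ$ of queries that fell inside the interval then in force is exactly the label count of the same learner without corrections.

## 4 Theoretical Analysis

We begin in the setting of (1), then remove smoothness, and finally turn to optimality. Complete proofs are in Appendix A.

**Definition 4.1 (Discrete Smoothness; Zhang et al., 2024).** $L=\max_{j<N}|\eta_{j+1}-\eta_j|$.

Let $\psi(\kappa)=\sqrt\kappa$ for $0\le\kappa\le1/4$, and $\psi(\kappa)=\kappa+1/4$ for $\kappa>1/4$.

**Theorem 4.2 (Sharp Balancedness under Smoothness).** *Let $a<k^\star<b$ have positive gaps $\gamma_0,\gamma_1$. Let $J=(a,b]$, or $J=[a,b]$ with $a\ge1$. Put*

$$
\kappa_i=LN\gamma_i,\qquad \theta=\frac{|\kappa_1-\kappa_0|}{\psi(\kappa_0)+\psi(\kappa_1)} .
$$

*Then*

$$
\Lambda(J)\ \ge\ \frac{1-\theta-2L}{1+\theta+2L}\ \ge\ 1-2\sqrt{LN}\,\big|\sqrt{\gamma_1}-\sqrt{\gamma_0}\big|-4L.\tag{3}
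$$

*Moreover:*

*(a) For $N\ge9$ and $L<3/4$, inequality (3) implies (1).*

*(b) For any $\kappa_0,\kappa_1>0$, there are pools and intervals with $p<1/2$, $L\to0$, $LN\gamma_i\to\kappa_i$ and $\Lambda(J)\to(1-\theta)/(1+\theta)$.*

The two choices of $J$ cover a closed score interval, whether or not its left endpoint is the score of a snippet.

*Proof sketch.* The probabilities cross $1/2$ at $k^\star$. Smoothness then forces about $\psi(\kappa_i)/L$ ranks on each side before the gap reaches $\gamma_i$. By (2), the two gaps cancel in the signed mass.

Small gaps alone cannot ensure balance for an arbitrary interval. With noiseless threshold labels, an interval containing one minority snippet and $\lfloor\sqrt N\rfloor$ majority snippets has vanishing gaps and a vanishing ratio. To remove smoothness we must use the way the endpoints are chosen.

**Definition 4.3 (Level Sampler).** An interval $J$ is *level at time $\tau$* if $|S_\tau(J)|\le\rho(M_\tau(J))$. A *level sampler* divides the stream into epochs, and in each epoch queries exactly the arrivals in one rank interval. Its first epoch has length at most $\ell$. Each later epoch, starting just after a time $\tau$, has length at most $\tau$ and uses an interval that is level at time $\tau$.

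**Theorem 4.4 (Balancedness without Smoothness).** *For arbitrary $\eta_1,\dots,\eta_N$, with probability at least $1-\delta$, a level sampler with $K$ epochs satisfies*

$$
|D_t|\le8\sqrt{K\ell\,n_t}+20K\ell\qquad\text{for all }t\le N .
$$

*An iteration of Algorithm 1 of Zhang et al. (2024) is a level sampler with $K\le1+\log_2N$. Thus a completed batch of $B$ labels has class ratio at least*

$$
1-16\sqrt{K\ell/B}-40K\ell/B .
$$

*Proof sketch.* Both endpoints pass the elimination test, so their empirical losses nearly agree and the interval is level. Uniform concentration transfers this property to the next epoch. Cauchy–Schwarz combines the epochs.

Square-root fluctuations are inherent in labeling a whole confidence interval. Let $\eta_j$ equal 1 on the first eighth of the ranks, $1/2$ on the second eighth and 0 elsewhere, so that $H<4$. An interval retaining all risk minimizers contains the second eighth, whose labels are fair coins. Corrections remove these fluctuations.

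**Theorem 4.5 (Excess Independent of the Budget).** *Assume $p<1/2$ and $\Delta>0$. With probability at least $1-\delta$, Algorithm 1 satisfies the following for all $t\le N$.*

*(a) We have $a\le k^\star\le b$, and both endpoints have gap at most $20\sqrt{R^\star\ell/t}+152\ell/t$.*

*(b) $|D_t|\le CH\ell/\epsilon$. Hence $\Lambda_t\ge1-2CH\ell/(\epsilon n_t)$.*

*(c) $n_t\le(1+\epsilon)n_t^\circ+CH^2\ell\log N/\epsilon$.*

The assumptions are those of Zhang et al.: class 0 is the minority, and threshold 0 is not optimal. No condition on $L$ remains. By (c), the queries lie in the confidence interval apart from an $\epsilon$ fraction and a term polylogarithmic in $N$.

*Proof sketch.* Over $u$ arrivals within an epoch, a correction moves the excess toward zero by at least $u\Delta/2-O(\sqrt{up\ell}+\ell)$. The error can dominate only when $u=O(p\ell/\Delta^2)$. Epoch lengths double, so these errors total $O(H\ell)$. This controls both the height and the cost of a correction. A typical correction is charged to the $\Omega(W^2/\ell)$ normal queries that triggered it.

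To establish optimality, we compare against learners that see all ranks and may query snippets in any adaptive, randomized order, each at most once.

**Definition 4.6 (Minimax Excess).** Let $\mathcal C(A,p_0)$ consist of the pools of size $N$ with $p_0\le p<1/2$ and $\Delta\ge p/A$. Call a threshold *accurate* if its gap is at most $N^{-1/4}$. Let $x^\star$ be the least positive integer $x$ for which some learner does the following on every pool in $\mathcal C(A,p_0)$: with probability at least $1-\delta$, it keeps $|D|<x$ throughout and returns an accurate threshold.

**Theorem 4.7 (Optimal Balancedness).** *Let $A\ge3$, $p_0\le1/64$, $\delta\le1/8$ and $N\ge C_0(A\log(1/\delta)/p_0)^8$. Then*

$$
c\ \le\ \frac{x^\star}{A\log(N/\delta)+\log(1/p_0)\log(1/\delta)}\ \le\ C .
$$

*The single-pass Algorithm 1 with $\epsilon=1$ attains this order whenever $\delta\le1/N$ or $\log(1/p_0)\le A$.*

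*Proof sketch.* On a reference pool where every query favors the majority, a bound on the excess limits the information a learner can collect. Two families of alternatives give the two terms in $\log(1/\delta)$. Accuracy also forces a long run, whose fluctuations give $A\log N$. For the upper bound, a short search over prefixes reduces $H$ to $O(A)$ before Algorithm 1 starts.

## 5 Related Work

**Active Learning under Imbalance.** Ertekin et al. (2007) observed that examples near a decision boundary tend to be more balanced than the full dataset. GALAXY (Zhang et al., 2022) has bounds on ratios of expected class counts, for separable rankings and for small random label noise. DIRECT (Nuggehalli et al., 2025) targets the optimal separation threshold in a pool. The closest work is Zhang et al. (2024), whose model and notion of balance we adopt. Identity (2) already appears in their proof. What we add is its use together with the elimination test, and its use on prefixes and suffixes. Fu and Ning (2026) study the different goal of parameter estimation in well-specified imbalanced logistic regression.

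**Outcome-Dependent Costs.** Sabato et al. (2013) study *auditing*, where only negative labels are charged. For thresholds with unknown optimal error at least $\eta_{\min}$, they prove a lower bound of order $\log(1/\eta_{\min})\log(1/\delta)$. Our term $\log(1/p_0)\log(1/\delta)$ is the counterpart of that cost of an unknown scale. It needs its own proof, because minority labels can offset majority labels in our objective.

**Sequential Design and Tools.** Steering binary responses by feedback goes back to up-and-down designs (Dixon and Mood, 1948). Efron (1971) used feedback to balance treatment counts. Our elimination analysis, which gives Theorem 4.5(a), follows the standard argument of Dasgupta et al. (2007). Comparing sampling with and without replacement is due to Hoeffding (1963). The change-of-measure method is standard in bandit lower bounds (Kaufmann et al., 2016).

## 6 Conclusion, Limitations and Future Work

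Sampling in a confidence interval around the TRM threshold balances the labels without any smoothness. A small amount of feedback makes the difference between the class counts independent of the budget, and Theorem 4.7 gives the optimal order of that difference.

Our constants are not optimized, and we report no experiments. Corrections use sequential feedback, so a batched version would be useful. The minimax result concerns the largest excess during a run, and outside the two regimes named in Theorem 4.7 its upper bound uses pool access. We do not analyze how balance affects the accuracy of the retrained network.

## Appendix A: Analysis Proofs

### A.1 Proof of Theorem 4.2

Let $g_j=1-2\eta_j$. Optimality gives $g_{k^\star}\le0\le g_{k^\star+1}$, and the positive gaps force $L>0$. The linear interpolation of $g$ is $2L$-Lipschitz and vanishes at some $z\in[k^\star,k^\star+1]$. Thus $|g_j|\le\phi(|j-z|)$, where $\phi(y)=\min\{1,2Ly\}$.

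Put $\Phi(y)=\int_0^y\phi$. Direct integration gives $\psi(L\Phi(y))=Ly$. Since $\phi$ is nondecreasing,

$$
N\gamma_0\le\sum_{j=a+1}^{k^\star}\phi(z-j)\le\Phi(z-a),\qquad
N\gamma_1\le\sum_{j=k^\star+1}^{b}\phi(j-z)\le\Phi(b+1-z).
$$

With $m=b-a+1$, we obtain $\psi(\kappa_0)+\psi(\kappa_1)\le Lm$, and hence $N|\gamma_1-\gamma_0|\le\theta m$. Also $\psi(\kappa)\ge\sqrt\kappa$, so

$$
\theta\le|\sqrt{\kappa_1}-\sqrt{\kappa_0}|\le Lm.\tag{4}
$$

If $J=[a,b]$, then $N|d(J)|\le\theta m+|g_a|\le(\theta+2L)|J|$. If $J=(a,b]$, then $N|d(J)|\le\theta|J|+\theta\le(\theta+2L)|J|$, by (4) and $m\le2|J|$. This proves the first inequality in (3). The second follows from (4) and $(1-y)/(1+y)\ge1-2y$.

**Part (a).** Write $u=N\underline\gamma$, $v=N\bar\gamma$ and $E=2\sqrt L(\sqrt v-\sqrt u)+4L$. For $N\ge9$,

$$
E\le2\sqrt{Lv}+4L\le\tfrac23v+\tfrac{11}2L\le\tfrac23(v+LN).
$$

Next, $2(\sqrt v-\sqrt u)\le v/(2\sqrt u)$ and $4\sqrt L\le\sqrt{2LN}\le(u/2+LN)/\sqrt u$. As $u\le v$, these give $E\le\sqrt L\,(v+LN)/\sqrt u$. So $E$ is at most each term of the minimum in (1).

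**Part (b).** Take $a=1$, $k^\star=1+\lceil\psi(\kappa_0)/L\rceil$, $b=k^\star+\lceil\psi(\kappa_1)/L\rceil$ and $N=2b$. Let $g_j$ be $2L(j-k^\star-\frac12)$ clipped to $[-1,1]$. The first $2k^\star$ values sum to zero and the rest are positive, so $p<1/2$.

As $L\to0$, Riemann sums give $LN\gamma_i\to\kappa_i$ and $L|J|\to\psi(\kappa_0)+\psi(\kappa_1)$. By (2), $|d(J)|/w(J)\to\theta$. ∎

### A.2 Uniform Concentration

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds. For every window $U$ of length $u$ and every rank interval $J$, with $\mu=uw(J)$,*

$$
|M_U(J)-\mu|\le\sqrt{2\mu\ell}+\ell,\qquad |S_U(J)-ud(J)|\le\sqrt{2\mu\ell}+\ell,\tag{5}
$$

*and $U$ contains at most $\frac32up+2\ell$ arrivals of class 0. Consequently,*

$$
M_U(J)\le\tfrac32\mu+2\ell,\qquad \mu\le2M_U(J)+4\ell,\qquad |S_U(J)-ud(J)|\le\rho(M_U(J)).\tag{6}
$$

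*Proof.* Each of the three quantities is a sum of independent variables $\xi_j\in[-1,1]$ over an independent, uniformly random $u$-subset of the ranks. For real $s$, set $m_j=\mathbb Ee^{s\xi_j}$. By Maclaurin's inequality, the moment generating function of the sum is

$$
\binom Nu^{-1}\sum_{|I|=u}\prod_{j\in I}m_j\ \le\ \Big(\frac1N\sum_jm_j\Big)^u.\tag{7}
$$

The right side is the moment generating function of a sum of $u$ i.i.d. variables. Their second moment $v$ equals $w(J)$ for the first two quantities and $p$ for the third. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), which is proved through this function, shows that each one-sided deviation exceeds $\sqrt{2uv\ell}+\ell$ with probability at most $e^{-\ell}$.

There are at most $\frac34N^2$ nonempty windows and as many nonempty intervals. A union bound over at most $4N^4$ events therefore suffices. The remaining inequalities follow from $\sqrt{2\mu\ell}\le\mu/2+\ell$ and $\sqrt{(4M+8\ell)\ell}+\ell\le\rho(M)$. ∎

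Sections A.3 and A.4 are deterministic on $\mathcal E$. In particular, their windows and intervals may depend on the data.

### A.3 Proof of Theorem 4.4

**Lemma A.2.** *On $\mathcal E$, if $U$ lies within one epoch of a level sampler and $J$ is that epoch's interval, then $|S_U(J)|\le8\sqrt{M_U(J)\ell}+20\ell$.*

*Proof.* In the first epoch, $|U|\le\ell$ and the claim is immediate. Otherwise $J$ is level at a time $\tau\ge u=|U|$. Write $w=w(J)$. By (5) and (6),

$$
\tau|d(J)|\le\rho(\tfrac32\tau w+2\ell)+\sqrt{2\tau w\ell}+\ell\le4\sqrt{\tau w\ell}+8\ell .
$$

Multiplying by $u/\tau\le1$ gives $u|d(J)|\le4\sqrt{uw\ell}+8\ell$. By (5), $|S_U(J)|\le(4+\sqrt2)\sqrt{uw\ell}+9\ell$. Finally, (6) gives $\sqrt{uw\ell}\le\sqrt{2M_U(J)\ell}+2\ell$. ∎

Split $\{1,\dots,t\}$ into its at most $K$ intersections with the epochs. Their query counts sum to $n_t$, so Lemma A.2 and Cauchy–Schwarz give the bound on $|D_t|$.

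It remains to check the algorithm of Zhang et al. It updates after $\tau=3,5,9,\dots$ arrivals, so its epochs have the required lengths and $K\le1+\log_2N$. Each endpoint of its new interval $J$ has empirical risk exceeding the minimum by at most

$$
\frac{\beta_\tau^2}2+\beta_\tau\sqrt{\frac m{\tau-1}},\qquad \beta_\tau^2=\frac2\tau\log\frac{2(\log_2\tau)^2N^2}\delta\le\frac{2\ell}\tau .
$$

Here $m\le M_\tau(J)$ counts the arrivals between that endpoint and the minimizer. (If $\beta_\tau$ is computed from the length of the original stream, define $\ell$ from that length too. Increasing $\ell$ preserves all our estimates.)

Since $\tau/(\tau-1)\le3/2$, the two endpoint error counts differ by at most $\ell+\sqrt{3\ell M_\tau(J)}$. Their difference equals $S_\tau(J)$, apart from at most one snippet at the closed left endpoint. Hence

$$
|S_\tau(J)|\le1+\ell+\sqrt{3\ell M_\tau(J)}\le\rho(M_\tau(J)).\qquad∎
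$$

### A.4 Proof of Theorem 4.5

**Part (a).** Consider an update at time $\tau$, and suppose inductively that $k^\star$ is in the current range. By (2) and (6), for $k'\le k$ in that range,

$$
\big|\widehat{\mathcal L}(k)-\widehat{\mathcal L}(k')-\tau(R(k)-R(k'))\big|\le\rho\big(M_\tau((k',k])\big).\tag{8}
$$

Since $R(k^\star)\le R(\widehat k)$, threshold $k^\star$ passes the test.

Let $J=(a,b]$ be the new interval and $\gamma$ the larger endpoint gap. Both $\widehat{\mathcal L}(a)$ and $\widehat{\mathcal L}(b)$ lie between $\widehat{\mathcal L}(\widehat k)$ and $\widehat{\mathcal L}(\widehat k)+\rho(M_\tau(J))$. Thus $J$ is level, and the learner without corrections is a level sampler.

Because $\widehat{\mathcal L}(k^\star)\ge\widehat{\mathcal L}(\widehat k)$, inequality (8) also gives $\tau\gamma\le2\rho(M_\tau(J))$. Each $j\in J$ contributes $\eta_j$ to $NR(a)$ and $1-\eta_j$ to $NR(b)$, so $w(J)\le2R^\star+2\gamma$. By (6),

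$$
\tau\gamma\le2\rho\big(3\tau(R^\star+\gamma)+2\ell\big)\le7\sqrt{\tau R^\star\ell}+\sqrt{48\tau\gamma\ell}+14\ell .
$$

Using $\sqrt{48\tau\gamma\ell}\le\tau\gamma/2+24\ell$, we conclude that

$$
\tau\gamma\le14\sqrt{\tau R^\star\ell}+76\ell.\tag{9}
$$

The interval is used only at times $t\le2\tau$, which gives (a). For $t\le\ell$ the gap bound is trivial.

The other two parts rest on the following lemma.

**Lemma A.3.** *On $\mathcal E$, suppose a correction with tolerance $W$ is triggered at time $s$. At every time $t\ge s$ up to and including its last step,*

$$
|D_t|\le W-(t-s)\Delta/4+C_1H\ell,\tag{10}
$$

*and the correction has used at most $C_2H(W+H\ell)$ queries.*

*Proof.* Let $\sigma$ be the sign of $D_s$. The excess cannot change sign without hitting zero, so $|D_t|=W+\sigma(D_t-D_s)$.

Split $(s,t]$ into its intersections with the epochs. Consider one piece $U$, with length $u$, query set $Q$ and larger endpoint gap $\gamma$. By (9) and $R^\star\le p$,

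$$
u\gamma\le14\sqrt{up\ell}+76\ell .
$$

This also holds in the first epoch, where $u\le\ell$.

Write $d=d(Q)$. If $\sigma=1$, then $\sigma d=R(b)-p$. If $\sigma=-1$, then $\sigma d=R(a)-(1-p)\le R(a)-p$. In both cases $\sigma d\le\gamma-\Delta$. The map $y\mapsto y+|y|/2$ is increasing, so

$$
\sigma d+|d|/2\le\tfrac32\gamma-\tfrac12\Delta .
$$

Also $w(Q)=d+\frac2N\sum_{j\in Q}\eta_j\le|d|+2p$. Therefore (5) yields

$$
\sigma S_U(Q)\le u\sigma d+\tfrac12u|d|+2\sqrt{up\ell}+2\ell\le-\tfrac12u\Delta+23\sqrt{up\ell}+116\ell .
$$

Put $u_0=184^2p\ell/\Delta^2$. Since $\Delta\le p$, a piece with $u\ge u_0$ contributes at most $-u\Delta/4$.

Apart from the first and last, the pieces are whole epochs with distinct lengths of the form $2^i\ell$. So at most $3+\log_2(u_0/\ell)$ pieces are shorter than $u_0$, and the square roots of their lengths sum to at most $6\sqrt{u_0}$. Their positive terms total at most

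$$
138\sqrt{u_0p\ell}+116\ell\Big(3+\log_2\frac{184^2(p/\Delta)^2}{p}\Big)\le C_1H\ell .
$$

Summing over the pieces proves (10).

Inequality (10) implies $t-s\le4(W+C_1H\ell)/\Delta$ and $|D_t-D_s|\le W+C_1H\ell$. The number of queries in $(s,t]$ is $D_t-D_s$ plus twice the number of class 0 answers. By Lemma A.1, it is at most

$$
(1+12p/\Delta)(W+C_1H\ell)+4\ell\le C_2H(W+H\ell).\qquad∎
$$

**Part (b).** By Lemma A.3, the tolerance doubles only if $\epsilon W^2/(256\ell)<C_2H(W+H\ell)$. In that case $W\le H\ell$ or $W<512C_2H\ell/\epsilon$. Since $H\ge1$, it follows that $W\le C_3H\ell/\epsilon$ throughout. In normal mode $|D_t|\le W$, and during corrections (10) applies.

**Part (c).** Every query outside the interval belongs to a correction. Divide the run up to time $t$ into cycles, each consisting of a normal stretch and the correction that follows. Call a cycle *exceptional* if its normal stretch meets two epochs, if it ends by doubling $W$, or if it is unfinished.

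There are at most $\log_2N$ updates. There are at most $\log_2N$ doublings, since triggering a correction requires $W\le N$. So at most $2\log_2N+1$ cycles are exceptional. By Lemma A.3 and the bound on $W$, each of their corrections uses $O(H^2\ell/\epsilon)$ queries.

In any other cycle, let $m$ be the number of normal queries. They move the excess from 0 to $\pm W$ within one epoch, so Lemma A.2 gives $W\le8\sqrt{m\ell}+20\ell$. As $W\ge40\ell$, we get $m\ge W^2/(256\ell)$. The tolerance did not double, so the correction used at most $\epsilon m$ queries. These corrections together use at most $\epsilon n_t^\circ$ queries. ∎

### A.5 Proof of Theorem 4.7: Lower Bound

Fix a learner that meets Definition 4.6 with parameter $x$. We use two standard facts. First, data processing gives $\mathrm{KL}(P\|P')\ge P(F)\log(1/P'(F))-\log2$ for every event $F$. Hence

$$
P(F)\ge\tfrac12\quad\Longrightarrow\quad P'(F)\ge\tfrac14e^{-2\mathrm{KL}(P\|P')}.\tag{11}
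$$

Second, by the chain rule, the divergence between the learner's transcripts on pools $\eta^0$ and $\eta$ is $\sum_j\pi_j\,\mathrm{kl}(\eta_j^0,\eta_j)$. Here $\pi_j$ is the probability of querying $j$ under $\eta^0$, and $\mathrm{kl}$ is the Bernoulli divergence. We will also use

$$
\mathrm{kl}\big(\tfrac{1\mp h}2,\tfrac{1\pm h}2\big)=h\log\tfrac{1+h}{1-h}\le3h^2\qquad(0\le h\le\tfrac12).
$$

In Steps 1 and 2, halt the learner and declare failure when $D$ reaches $x$. The final excess is then at most $x$. Whether $j$ is queried is independent of $y_j$, so on any reference pool $\eta^0$,

$$
\sum_j\pi_j(1-2\eta_j^0)\le x.\tag{12}
$$

Suppose two pools in $\mathcal C(A,p_0)$ have no accurate threshold in common, and the divergence from the reference transcript to each is at most $V$. Every transcript is a failure for at least one of the two pools. So one of the two failure events has reference probability at least $1/2$, and (11) gives

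$$
V\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta.\tag{13}
$$

**Step 1: unknown scale.** Let $q=\lfloor\log_4(1/p_0)\rfloor-1\ge2$ and $m_i=4^i\lceil p_0N\rceil$ for $0\le i<q$. Then $m_i\le N/8$. Pool $i$ has $\eta_j=5/6$ on $(m_i,4m_i]$ and $\eta_j=0$ elsewhere.

This pool has $k^\star=4m_i$, $\Delta=m_i/N$ and $p=\frac52\Delta$, so it lies in $\mathcal C(A,p_0)$. Thresholds outside $(3m_i,5m_i)$ have gap at least $\frac23p_0>N^{-1/4}$. Different pools therefore have no accurate threshold in common.

Take $\eta^0\equiv0$. The blocks are disjoint, so by (12) the $q$ divergences sum to at most $x\log6$. The two smallest are at most $x\log6/(q-1)$. Since $q-1\ge\frac14\log_4(1/p_0)$, inequality (13) gives

$$
x\ge c\log(1/p_0)\log(1/\delta).
$$

**Step 2: weak advantage.** Let $m=\lfloor N/4\rfloor\ge N/5$ and $h=3/(2A)\le1/2$. For $|\zeta|\le h$, let $P_\zeta$ be the pool with

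$$
\eta_j=\tfrac{1+h}2\ \text{ on }(0,m],\qquad \eta_j=\tfrac{1+\zeta}2\ \text{ on }(m,2m],\qquad \eta_j=0\ \text{ elsewhere}.
$$

Here $m/N\le p\le\frac32m/N$ and $\Delta\ge hm/N$, so $P_\zeta\in\mathcal C(A,p_0)$.

Let $\zeta_0=11N^{-1/4}$, which is at most $h$ by the assumption on $N$. For $\zeta_0\le\zeta\le h$ we have $\zeta m/(2N)>N^{-1/4}$. Accurate thresholds thus exceed $3m/2$ under $P_\zeta$ and are below $3m/2$ under $P_{-\zeta}$.

Let $\eta^0$ equal $(1-h)/2$ on $(0,2m]$ and zero elsewhere. For either of $P_{\pm h}$, each query contributes divergence at most $3h(1-2\eta_j^0)$. By (12), we may take $V=3hx$ in (13). Hence $x\ge cA\log(1/\delta)$.

**Step 3: length of the run.** Return to the unhalted learner, and put $n_0=\lfloor\sqrt N/726\rfloor$. Under $P_{\zeta_0}$ and $P_{-\zeta_0}$, the transcripts truncated after $n_0$ queries have divergence at most $3\zeta_0^2n_0\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

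Consider the event that the learner stops within $n_0$ queries and returns a threshold above $3m/2$. Its probability is at most $\delta$ under $P_{-\zeta_0}$, and so at most $\delta+1/2$ under $P_{\zeta_0}$. Therefore

$$
P_{\zeta_0}\big(\text{more than }n_0\text{ queries, and }|D|<x\text{ throughout}\big)\ge\tfrac12-2\delta\ge\tfrac14.\tag{14}
$$

Every query returns class 1 with conditional probability at least $(1-h)/2$. We can thus couple the increments of $D$ to dominate i.i.d. signs of mean $-h$. Group these signs into blocks of length $v=\lceil4x/h\rceil\le5x/h$.

A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So $v$ independent signs of mean $+h$ sum to at least $vh-2\ge2x$ with probability at least $1/2$. The divergence between the two laws of a block is at most $3h^2v\le15hx$. By (11), each of our blocks has sum at least $2x$ with probability at least $\frac14e^{-30hx}$.

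Such a block among the first $n_0$ signs rules out the event in (14). By independence of the blocks,

$$
\tfrac14\le\exp\big(-\tfrac14\lfloor n_0/v\rfloor e^{-30hx}\big),\qquad\text{so}\qquad n_0\le7ve^{30hx}\le35h^{-2}e^{31hx}.
$$

For $C_0$ large enough, $n_0h^2/35\ge N^{1/4}$. Hence $x\ge cA\log N$. Averaging the three bounds proves the lower bound. ∎

### A.6 Proof of Theorem 4.7: Upper Bound

On $\mathcal C(A,p_0)$ we have $H\le A+\log(1/p_0)$. The claim about Algorithm 1 therefore follows from Theorem 4.5(a) and (b). For the general case we add a preliminary search.

**The search.** Let $r=\lceil32\log(8/\delta)\rceil$ and $b_i=\lceil N2^{-i}\rceil$. At stage $i=0,1,\dots$, inspect a uniformly random $r$-subset of $(0,b_i]$, reusing labels that are already known. Stop at the first stage $I$ at which at least $r/8$ of these labels are class 0, or at which $b_i<2r$.

Let $q_i$ be the mean of $\eta$ on $(0,b_i]$, and regard all the subsets as drawn in advance. By (7), the class 0 count at stage $i$ obeys the Chernoff bounds for $\mathrm{Bin}(r,q_i)$.

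We have $k^\star\ge\Delta N\ge2r$, and the mean of $\eta$ on $(0,k^\star]$ is at least $1/2$. The last $i$ with $b_i\ge k^\star$ has $b_i<2k^\star$, and hence $q_i\ge1/4$. So the first index $i^\star$ with $q_{i^\star}\ge1/4$ satisfies $b_{i^\star}\ge k^\star$ and $2^{i^\star}\le2/\Delta$. The lower-tail bound gives

$$
\mathbb P(I>i^\star)\le e^{-r/32}\le\delta/8 .
$$

Also $q_i\le p2^i$, so the upper-tail bound gives

$$
\mathbb P\big(2^I\le\tfrac1{64p}\big)\le\sum_{2^i\le1/(64p)}(8ep2^i)^{r/8}\le2e^{-r/8}\le\delta/8 .
$$

Assume that neither event occurs. The search has then used at most $r(2+\log_2(A/p_0))$ labels.

**The reduced pool.** Keep the prefix of size $N'=b_{\max\{I-1,0\}}$, so that $k^\star\le N'\le4N2^{-I}\le256pN$. Its minority fraction $p'$ is either $p$ or $q_{I-1}<1/4$, so $p'<1/2$. Its risk improvement is $\Delta'=\Delta N/N'$. Thus

$$
\frac1{256A}\le\Delta'\le p'\le\frac{pN}{N'}\le A\Delta',
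$$

and its value of $H$ is at most $A+\log(256A)\le4A$.

Run Algorithm 1 on a fresh shuffle of this prefix, with $\epsilon=1$ and confidence $\delta/(2N)$, again reusing known labels. Its logarithmic parameter is $\ell'=O(\log(N/\delta))$. Although $N'$ depends on the labels, a union bound over its at most $N$ values shows that the event of Lemma A.1 holds for this run with probability at least $1-\delta/2$.

By Theorem 4.5(a), the returned threshold has gap at most $20\sqrt{\ell'/N}+152\ell'/N\le N^{-1/4}$ in the original pool. The overall excess differs from that of the run by at most the number of search labels. By Theorem 4.5(b), its absolute value never exceeds

$$
O(A\ell')+r\big(2+\log_2(A/p_0)\big)=O\Big(A\log\frac N\delta+\log\frac1{p_0}\log\frac1\delta\Big).
$$

The total failure probability is at most $3\delta/4$. ∎
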